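\documentclass[twoside]{article}
\usepackage{a4,times,amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assume}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Returns are as informative about the memory of supOU volatility as the latent jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
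\maketitle

\noindent{\small\textbf{Summary:}
The memory of the supOU stochastic volatility model is governed by the exponent $\alpha$ with which the distribution of the mean reversion rate vanishes at zero. We estimate $\alpha$ from returns on a fixed time grid, leaving this distribution and the L\'evy measure otherwise unspecified. For finite jump activity we show that the returns carry asymptotically the same local information on the slow rates as the complete latent L\'evy basis. A moment estimator reproduces the infeasible Hill estimator of the latent rates. It is asymptotically normal and efficient under both long and short memory, and it gives a test for long memory. For jump activity of index $\kappa\in(0,1)$ estimation becomes faster, and we determine the minimax exponent whenever $\kappa\le2(\alpha-1)$.

\medskip\noindent AMS 2020 subject classification: Primary: 62M09, 62G20; Secondary: 60G51, 62B15, 62G32.}

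\section{Introduction}

A positive superposition of Ornstein-Uhlenbeck processes, or supOU process, is a sum of exponentially decaying shocks, each with its own mean reversion rate $a>0$ drawn from a distribution $\pi$. These processes are due to \citet{BN}, and \citet{BNS} used them as the volatility in the supOU stochastic volatility (SV) model. If the density of $\pi$ behaves like $a^{\alpha-1}$ at zero, then the autocorrelation of the squared returns at lag $t$ decays like $t^{1-\alpha}$. So the model has long memory exactly when $1<\alpha<2$.

\citet{STW} estimated this model by the generalized method of moments, taking $\pi$ to be a Gamma distribution. They pointed out that only the behaviour of $\pi$ at zero matters for the memory, and that they had no means of testing whether $\alpha$ lies above or below $2$. They also reported a surprise: in their simulations $\alpha$ was estimated from the returns at least as well as from the volatility itself. \citet{CS} later proved asymptotic normality of these estimators under conditions that imply short memory. Both papers obtain $\alpha$ by extrapolating from a few lags. This depends entirely on the Gamma assumption, since a small change of $\pi$ near zero alters $\alpha$ and hardly affects any fixed set of autocovariances.

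We therefore ask how much the returns say about the memory when no parametric form is assumed. The natural benchmark is an oracle who sees the time, size and rate of every shock in the observation period and applies the estimator of \citet{Hill} to the smallest rates. The statistician sees much less, because the shocks are superposed, integrated over each period and multiplied by Gaussian noise.

Suppose that the density of $\pi$ is $c_\pi a^{\alpha-1}(1+O(a^\beta))$ and that $N$ returns are observed. We prove the following.
\begin{itemize}
\item For finite jump activity the oracle has asymptotically no advantage. Under local changes of $\pi$ near zero, the likelihood ratio of the returns and that of the latent shocks merge in $L^1$ (Theorem \ref{th:lan}).
\item One estimator, computed from the returns alone, agrees with the oracle's Hill estimator to first order, for all $\alpha>1$ and $\beta>0$ (Theorem \ref{th:hill}). This gives efficient Gaussian inference and a test for long memory.
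\item If the number of jumps above $x$ grows like $x^{-\kappa}$ as $x\to0$, and $\kappa\le2(\alpha-1)$, then the minimax rate is $N^{-\beta/(2\beta+\alpha-\kappa/2)+o(1)}$ (Theorems \ref{th:upper} and \ref{th:lower}). So infinitely many small jumps make the memory easier to estimate.
\end{itemize}

The closest semiparametric work known to us is \citet{FRS}. They study a wavelet estimator for a directly observed infinite-source Poisson process. For $1<\alpha<2$ they obtain the rate $N^{-\beta/(2\beta+\alpha)}$ from a continuous record, and the same expression with $\beta\wedge(2-\alpha)$ in place of $\beta$ from discrete data. The latter rate degenerates at the boundary $\alpha=2$ which matters for testing. The method of \citet{HMS} handles latent volatility, but needs a linear log-volatility. Gaussian limits are not a matter of course here, since under long memory partial sums of supOU processes may have stable limits \citep{GLT}.

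Several ingredients are borrowed. Cosines of returns estimate the Laplace transform of volatility in \citet{TT}, and logarithms of empirical transforms are standard for L\'evy processes \citep{NR}. Our local alternatives are those of tail index estimation \citep{HW,Drees}. Likelihood ratios under loss of information are treated by \citet{LY}. The recursion in Lemma \ref{le:tree} is modelled on polymers on hierarchical lattices \citep{DG}. The main new tool is a family of moment functions whose expectation is exactly linear in the L\'evy intensity and whose fluctuations come only from the slow shocks.

Section 2 reviews the model. Section 3 introduces the moment functions and compares the returns with the oracle. Section 4 treats infinite jump activity. Examples and a conclusion follow in Sections 5 and 6.

\section{Review of the supOU SV model}

\subsection{The model and its memory parameter}

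Let $\mu$ be a Poisson random measure on $\R\times(0,\infty)^2$ with intensity $\lambda(ds,da,dx)=ds\,\pi(da)\,\nu(dx)$. A point $z=(s,a,x)$ is called a \emph{shock} born at time $s$ with rate $a$ and size $x$. The Laplace functional, the Mecke formula and the other standard facts on Poisson measures used below can be found in \citet{LP}.

\begin{definition}[supOU SV model]
Let $\sigma_0\ge0$ and let $W$ be a Brownian motion independent of $\mu$. The volatility and the returns are
\[
\Sigma_t=\sigma_0+\int 1_{\{s\le t\}}\,xe^{-a(t-s)}\,d\mu,\qquad Y_t=\int_{t-1}^t\sqrt{\Sigma_u}\,dW_u .
\]
\end{definition}

In the notation of \citet{STW} we have $a=-A$, $\Delta=1$ and $\sigma_0=\gamma_0\int a^{-1}\pi(da)$. Since $\pi$ and $\nu$ enter $\lambda$ only through their product, we allow $\pi$ to be any finite measure. We observe $Y=(Y_1,\dots,Y_N)$. Given $\mu$, the returns are independent and $N(0,V_t)$ distributed, where
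\[
V_t=\sigma_0+\int\phi_t\,d\mu,\qquad \phi_t(z)=x\int_{t-1}^t1_{\{s\le u\}}e^{-a(u-s)}\,du .
\]

\begin{assume}\label{as}
We have $\nu\ne0$ and $\int(x+x^2)\,\nu(dx)<\infty$. The finite measure $\pi$ has a density $\pi'$ such that, for some $\alpha>1$ and $\beta,c_\pi,M>0$,
\begin{equation}\label{hall}
|\pi'(a)-c_\pi a^{\alpha-1}|\le Ma^{\alpha+\beta-1}\qquad\text{for all }a>0 .
\end{equation}
\end{assume}

This is assumed throughout. A Gamma distribution with shape $\alpha$ satisfies \eqref{hall} with $\beta=1$. For $M\ge2$ let $\cP_M$ be the class of models which satisfy \eqref{hall} and for which
\begin{gather*}
\alpha\in[1+M^{-1},M],\qquad \beta,c_\pi\in[M^{-1},M],\qquad \nu((M^{-1},\infty))\ge M^{-1},\\
\sigma_0\le M,\qquad \pi((0,\infty))\le M,\qquad \textstyle\int(x+x^2)\,\nu(dx)\le M .
\end{gather*}
Every model belongs to $\cP_M$ for all large $M$. Unless a model has been fixed, constants $C$ are uniform over $\cP_M$. From \eqref{hall} we get, for fixed $j\ge-1$ and $t$ bounded away from zero,
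\begin{equation}\label{pi}
\int a^je^{-at}\,\pi(da)\le Ct^{-\alpha-j}.
\end{equation}
In particular $\cov(\Sigma_0,\Sigma_t)=\int x^2\nu(dx)\int(2a)^{-1}e^{-at}\pi(da)\le C(1+t)^{1-\alpha}$ for $t\ge0$.

\subsection{Products of cosines}

A \emph{weight} is a finitely supported sequence $w=(w_t)_{t\in\Z}$ of non-negative numbers. Its mass is $|w|=\sum_tw_t$. We write $\ip{w,\phi}=\sum_tw_t\phi_t$ and
\[
\Psi(w)=\prod_t\cos\big(\sqrt{2w_t}\,Y_t\big),\qquad L(w)=\E\Psi(w).
\]
Conditional normality gives $\E(\Psi(w)\mid\mu)=e^{-\ip{w,V}}$. The Laplace functional of $\mu$ then yields
\begin{align}
\log L(w)&=-\sigma_0|w|-\int\big(1-e^{-\ip{w,\phi}}\big)\,d\lambda\ \ge\ -|w|\,\E V_1,\label{laplace}\\
L(w+w')&=L(w)L(w')e^{I(w,w')},\label{inter}
\end{align}
where
\[
I(w,w')=\int\big(1-e^{-\ip{w,\phi}}\big)\big(1-e^{-\ip{w',\phi}}\big)\,d\lambda\ \ge 0 .
\]
If the $\xi_t$ are independent symmetric signs, the product formula for cosines reads
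\begin{equation}\label{signs}
\Psi(w)\Psi(w')=\E_\xi\Psi(w^\xi),\qquad w^\xi_t=\big(\sqrt{w_t}+\xi_t\sqrt{w'_t}\big)^2 .
\end{equation}
For weights with disjoint supports $w^\xi=w+w'$.

\subsection{Shocks born before the sample}

The returns also depend on slow shocks born before time $0$. The next lemma controls their influence.

\begin{lemma}\label{le:past}
Fix a model. There are $a_*\in(0,1/e)$ and $C$ with the following property. Let $\lambda',\lambda''$ be intensities which agree with $\lambda$ on $\{a>a_*\}$, give finite $V_t$, and satisfy $|\lambda'-\lambda''|=1_{\{s\le0\}}\,ds\,\varrho(da,dx)$. Then the two joint laws of $Y$ and the shocks born after $0$ differ in total variation by at most
\[
C\int(1+x)\,a^{-1}\log(1/a)\,\varrho(da,dx).
\]
\end{lemma}

\begin{proof}
Couple the two Poisson measures so that they share a part with intensity $\lambda'\wedge\lambda''$. Let $V_t^\circ$ be the value of $V_t$ computed from the shared shocks. It is independent of the unshared ones.

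Choose $0<a_1<a_2$ and $x_1>0$ with $\pi([a_1,a_2])\,\nu([x_1,\infty))>0$, and take $a_*<a_1$. Then, for some $c,c'>0$ and all $\theta\ge1$,
\[
-\log\E e^{-\theta V_t^\circ}\ge c\int_0^\infty\big(1-\exp(-\theta x_1e^{-a_2(u+1)})\big)\,du\ge c'\log\theta-C .
\]
Hence $\E(V_t^\circ)^{-\gamma}=\Gamma(\gamma)^{-1}\int_0^\infty\theta^{\gamma-1}\E e^{-\theta V^\circ_t}d\theta\le C$ for a fixed $\gamma\in(0,c'\wedge1)$.

Call an unshared shock old if $s<-3(\gamma a)^{-1}\log(1/a)$. The expected number of unshared shocks which are not old satisfies the asserted bound. Suppose there is none. The total variation distance between $N(0,v)$ and $N(0,v+d)$ is at most $1\wedge(d/v)\le(d/v)^\gamma$. So the two conditional laws of $Y$ differ by at most $\sum_{t\ge1}(V_t^\circ)^{-\gamma}\sum_{z\text{ old}}\phi_t(z)^\gamma$. Integrating $\sum_{t\ge1}\phi_t^\gamma$ over the old birth times gives at most $Cx^\gamma a$. Taking expectations completes the proof.
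\end{proof}

\section{Moment based estimation of the slow rates}

We consider rates of order $1/T$, where $T\in\N$ is large, and put
\[
k=NT^{-\alpha},\qquad p=T^{1-\alpha}.
\]
For finite $\nu$, the number of such shocks is of order $k$ in the sample and of order $p$ per block of length $T$.

\subsection{The moment functions}

Let $B_j=\{(j-1)T+1,\dots,jT\}$. In the variables $\tau=s/T$ and $y=Ta$, the mean contribution of a shock to block $j$ is
\[
v_j=\frac1T\sum_{t\in B_j}\phi_t=x\int_{j-1}^j1_{\{\tau\le u\}}e^{-y(u-\tau)}\,du .
\]
As a function of $(\tau,y,x)$ it does not depend on $T$. For this reason discrete sampling will cause no bias.

\begin{definition}[Contrast]
A contrast of length $J\ge4$ is a polynomial $P(u)=\sum_{m\in\N_0^J}c_mu^m$ of the form $P=\Pi Q$, where $Q$ is a polynomial and
\[
\Pi(u)=(u_J-u_{J-1})\prod_{j=1}^J(1-u_j).
\]
Let $w^{b,m}$ be the weight which equals $m_j/T$ on $B_{b+j}$ for $1\le j\le J$ and vanishes elsewhere. With $n=\lfloor N/T\rfloor-J+1$ we set
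\[
\hat S_T(P)=n\sum_mc_m\log\bigg(\frac1n\sum_{b=0}^{n-1}\Psi(w^{b,m})\bigg).
\]
\end{definition}

Statistics are set to zero where a logarithm or a ratio is undefined. The product in $\Pi$ removes shocks which die quickly. The factor $u_J-u_{J-1}$ prevents a very slow shock from being counted many times.

Write $P_b(z)=P(e^{-v_{b+1}},\dots,e^{-v_{b+J}})$ and define $\Pi_b$ in the same way. A contrast vanishes to second order at $(1,\dots,1)$, so $\sum c_m=0$ and $\sum c_m|w^{b,m}|=0$. Therefore \eqref{laplace} gives the exact moment condition
\begin{equation}\label{moment}
\sum_mc_m\log L(w^{b,m})=\int P_b\,d\lambda .
\end{equation}
Put $F_P(\tau,y,x)=\sum_{b\in\Z}P_b$. This function has period one in $\tau$. If $0\le\tau<1$, then $\Pi_b=0$ for $b<0$, we have $v_2\ge v_3\ge\dots$, and $v_j\le xe^{-(j-2)y}$ for $j\ge2$. Thus $\Pi_b\ge0$, and a telescoping sum gives
\begin{equation}\label{tele}
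\sum_{b\ge b_0}\Pi_b\le1-e^{-v_{b_0+J-1}}\le xe^{-(b_0+1)y},\qquad b_0\ge0,\quad 0\le\tau<1 .
\end{equation}
The functions $F_P$ form a rich class.

\begin{lemma}\label{le:dense}
Let $g$ be continuous with compact support in $(0,1)\times(0,\infty)^2$. For all $J\ge4$ and $\varepsilon>0$ there is a contrast $P$ of length $J$ such that $|F_P-g|\le\varepsilon xe^{-y}$ on $[0,1)\times(0,\infty)^2$.
\end{lemma}

\begin{proof}
For $0<\tau<1$ we have
\[
\frac{v_2}{v_3}=e^y,\qquad\frac{v_1}{v_2}=\frac{e^{y(1-\tau)}-1}{1-e^{-y}} .
\]
So $(\tau,y,x)\mapsto(v_1,v_2,v_3)$ is a homeomorphism of $(0,1)\times(0,\infty)^2$ onto the open set $O=\{v_2>v_3>0,\ 0<v_1<v_2^2/v_3\}$. All other shocks are mapped outside $O$, because $v_1=v_2^2/v_3$ for $\tau\le0$ and $v_1=0$ for $\tau\ge1$.

On $O$ the function $\Pi_0$ is positive and continuous. Regard $g/\Pi_0$ as a function of $(e^{-v_1},e^{-v_2},e^{-v_3})$ and extend it by zero. It is then continuous on $[0,1]^3$. Let $Q$ be a polynomial within uniform distance $\varepsilon$ of it. Then $|P_0-g1_{\{0<\tau<1\}}|\le\varepsilon\Pi_0$ for every shock. Sum over the integer shifts of $\tau$ and apply \eqref{tele}.
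\end{proof}

\subsection{Recovering sums over the latent shocks}

For a function $F(\tau,y,x)$ of period one in $\tau$, the oracle can compute
\[
S_T(F)=\int1_{\{0<s\le N\}}F(s/T,Ta,x)\,d\mu .
\]
The fluctuations of this sum are of order $\sqrt k$. The key fact is that the returns reproduce it with a smaller error.

\begin{proposition}\label{pr:main}
Let $P$ be a contrast of length $J\ge4M$. For every $\varepsilon>0$ there is $k_0=k_0(\varepsilon,M,P)$ such that
\[
\Prob\big(|\hat S_T(P)-S_T(F_P)|>\varepsilon\sqrt k\big)\le\varepsilon
\]
for all models in $\cP_M$ and all $N,T$ with $\min(T,k)\ge k_0$.
\end{proposition}

\begin{proof}
Limits are taken as $\min(T,k)\to\infty$, so that $np\sim k$. They are uniform over $\cP_M$. The indices $m,m'$ range over a finite set determined by $P$. Let $e_j$ be the unit vectors and
\[
\partial f(m)=f(m+e_J)-f(m+e_{J-1}),\qquad\Delta_jf(m)=f(m+e_j)-f(m).
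\]
By the form of $P$, the sum $\sum c_mf(m)$ is a fixed linear combination of values of $\partial f$. It is also a fixed linear combination of values of $\Delta_1\cdots\Delta_Jf$.

\emph{Step 1: integral bounds.} The integral $\int v_iv_j\,d\lambda$ is the covariance of two block means of $\Sigma$. With $\delta=\min(\alpha-1,1/2)$ it follows that
\begin{equation}\label{vv}
\int v_j^2\,d\lambda\le CT^{-\delta},\qquad\int v_iv_j\,d\lambda\le Cp\,|i-j|^{1-\alpha}\quad\text{for }|i-j|\ge2 .
\end{equation}
Next we split the shocks according to their block of birth and use stationarity:
\begin{align*}
\sum_{i\ge J+2}\int|e^{-v_J}-e^{-v_{J-1}}|\,v_i\,d\lambda
&=\int_{\{0\le\tau<1\}}\sum_{j\ge1}|e^{-v_j}-e^{-v_{j-1}}|\sum_{i\ge j+2}v_i\,d\lambda\\
&\le3T\int x\,\nu(dx)\sum_{i\ge1}\int e^{-iTa}\,\pi(da)\le Cp .
\end{align*}
Here we used that $v_j$ is monotone for $j\ge2$, then \eqref{pi} and $\alpha>1$. For $I_b(m,m')=I(w^{0,m},w^{b,m'})$, with $\partial$ acting on $m$, we obtain
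\begin{equation}\label{far}
0\le I_b\le Cp\,b^{1-\alpha}\quad\text{for }b>J,\qquad\sum_{b>J}|\partial I_b|\le Cp .
\end{equation}

\emph{Step 2: linearization.} The variables $U_b(m)=\Psi(w^{b,m})/L(w^{b,m})$ are bounded and have mean one. Let $\bar U(m)$ be their average over $0\le b<n$. For $b>J$ we have $\cov(U_0(m),U_b(m'))=e^{I_b}-1$ by \eqref{inter}. So \eqref{far} gives
\[
\var\,\bar U(m)\le\frac Cn+\frac{Cp}n\sum_{b=1}^nb^{1-\alpha}=o(p),\qquad\var\,\partial\bar U(m)\le\frac Cn .
\]
Near $1$ the function $\log u-u$ changes between $u$ and $u'$ by at most $C|u-u'|(|u-1|+|u'-1|)$. Hence $n\,\partial(\log\bar U-\bar U)=o_P(\sqrt{np})$. Together with \eqref{moment} this shows
\begin{equation}\label{lin}
\hat S_T(P)=\sum_{b=0}^{n-1}\Big(\int P_b\,d\lambda+G_b\Big)+o_P(\sqrt k),\qquad G_b=\sum_mc_mU_b(m).
\end{equation}

\emph{Step 3: projection.} Put $H_b=\int P_b\,d(\mu-\lambda)$. Both $G_b$ and $H_b$ are centred. By the Mecke formula,
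\[
\cov(U_b(m),H_{b'})=\int\big(e^{-\ip{w^{b,m},\phi}}-1\big)P_{b'}\,d\lambda .
\]
So $\cov(G_b,H_{b'})=\int P_bP_{b'}\,d\lambda=\cov(H_b,H_{b'})$, and
\begin{equation}\label{proj}
\cov(G_0-H_0,G_b-H_b)=\sum_{m,m'}c_mc_{m'}\big[\cov(U_0(m),U_b(m'))-I_b(m,m')\big].
\end{equation}
For $b>J$ the bracket equals $e^{I_b}-1-I_b$, and $|\partial(e^{I_b}-1-I_b)|\le Cp\,|\partial I_b|$. By \eqref{far}, the absolute values of these covariances sum to $O(p^2)$. In Step 4 we show
\begin{equation}\label{near}
\var(G_0-H_0)=o(p).
\end{equation}
By the Cauchy-Schwarz inequality this covers all $|b|\le J$. Consequently $\sum_{b=0}^{n-1}(G_b-H_b)$ has variance $o(k)$, and \eqref{lin} becomes
\begin{equation}\label{almost}
\hat S_T(P)=\sum_{b=0}^{n-1}\int P_b\,d\mu+o_P(\sqrt k).
\end{equation}

\emph{Step 4: proof of \eqref{near}.} Fix $m'$ and write $w=w^{0,m}$, $w'=w^{0,m'}$. Then $w^\xi=w+w'+\tilde w$ with $\tilde w_t=2\xi_t\sqrt{w_tw_t'}$. By \eqref{signs} we have $\cov(U_0(m),U_0(m'))=\E_\xi e^R-1$, where
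\[
R(m)=-\sigma_0\sum_t\tilde w_t+\int\big(e^{-\ip{w^\xi,\phi}}-e^{-\ip{w,\phi}}-e^{-\ip{w',\phi}}+1\big)\,d\lambda .
\]
In view of \eqref{proj}, it suffices to show that $\Delta_1\cdots\Delta_J$ maps both $\E_\xi(e^R-1-R)$ and $\E_\xi R-I_0$ to $o(p)$.

The three exponents in $R$ lie between $-C\sum_{j=1}^Jv_j$ and $0$. Taylor's formula and \eqref{vv} therefore give $R=-\E V_1\sum_t\tilde w_t+O(T^{-\delta})$. For $A\subset\{1,\dots,J\}$ let $\Delta_A=\prod_{j\in A}\Delta_j$. We conclude that
\[
|\Delta_AR|\le\zeta:=C\Big(T^{-\delta}+\sum_{j=1}^J\Big|\frac1T\sum_{t\in B_j}\xi_t\Big|\Big)
\]
for every $A$, including the empty set. The variable $\zeta$ is bounded, and $\E_\xi\zeta^l\le C_lT^{-\delta l}$.

If $A$ has at least three elements, then it contains $i,j$ with $|i-j|\ge2$, and there is a better bound. The sum $\sum_t\tilde w_t$ is a sum of functions of single coordinates of $m$, so $\Delta_A$ annihilates it. Each exponential in $R$ is a product $\prod_j\varphi_j(m_j)$ with $0\le\varphi_j\le1$ and $1-\varphi_j\le Cv_j$. Hence $\Delta_A$ maps it to a quantity bounded by $C\prod_{j\in A}(1\wedge v_j)$. By \eqref{vv} we get $|\Delta_AR|\le Cp$.

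By the Leibniz rule for differences, $\Delta_1\cdots\Delta_JR^l$ is a sum of $l^J$ products $\prod_{i=1}^l\Delta_{A_i}R$ with shifted arguments. Here the possibly empty sets $A_i$ partition $\{1,\dots,J\}$. If some $A_i$ has at least three elements, the product is bounded by $Cp\,\zeta^{l-1}$. Otherwise $l\ge J/2$, and it is bounded by $\zeta^l$. Dividing by $l!$ and summing over $l\ge2$ gives
\[
\E_\xi|\Delta_1\cdots\Delta_J(e^R-1-R)|\le C\,\E_\xi\big(p\,\zeta+\zeta^{J/2}\big)\le CpT^{-\delta},
\]
because $J\ge4M$ implies $\delta J/2\ge\alpha-1+\delta$.

Finally, $\E_\xi R-I_0=\int\E_\xi\big(e^{-\ip{w^\xi,\phi}}-e^{-\ip{w+w',\phi}}\big)d\lambda$. After applying $\Delta_1\cdots\Delta_J$, the integrand has two bounds. The product structure gives $C1_{\{\tau<1\}}v_3v_4$. Since $\phi_t\le x$, it is also at most $C\max_m\E_\xi|\ip{\tilde w,\phi}|\le CxT^{-1/2}$. The geometric mean of these bounds is at most
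\[
CT^{-1/4}x^{3/2}e^{-a(2T-s)}1_{\{s<T\}},
\]
whose $\lambda$-integral is $O(pT^{-1/4})$ by \eqref{pi}. This proves \eqref{near}.

\emph{Step 5: boundary terms.} A shock born in block $i$ has $P_b=0$ for $b<i-1$. By \eqref{tele} and \eqref{pi}, the $\lambda$-integral of $\sum_{b\ge i-1+b_0}|P_b|$ over these shocks is at most $Cp(1+b_0)^{-\alpha}$. The sum in \eqref{almost} differs from $S_T(F_P)$ only by the terms with $s\le0$, $0\le b<n$ and those with $0<s\le N$, $b\ge n$. The expected absolute difference is thus at most $Cp\big(J+\sum_{b_0\ge0}(1+b_0)^{-\alpha}\big)=O(p)$.
\end{proof}

We also record the moments of the oracle sums. Let $\ip F=\int_0^1\!\iint F\,y^{\alpha-1}\,\nu(dx)\,dy\,d\tau$. Let $\|F\|$ be the sum of the $L^1$ and $L^2$ norms of $F$ for the measure $(y^{\alpha-1}+y^{\alpha+\beta-1})\,\nu(dx)\,dy\,d\tau$ on $0\le\tau<1$. Note that $\|xe^{-y}\|\le C$. By \eqref{hall}, for $k\ge1$,
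\[
\var\,S_T(F)\le Ck\|F\|^2,\qquad|\E S_T(F)-c_\pi k\ip F|\le C(kT^{-\beta}+p)\|F\|,
\]
where the term $p$ accounts for the last incomplete block. Hence $D_T(F)=k^{-1}S_T(F)-c_\pi\ip F$ satisfies
\begin{equation}\label{oracle}
\big(\E D_T(F)^2\big)^{1/2}\le C\epsilon_N\|F\|,\qquad\epsilon_N:=k^{-1/2}+T^{-\beta}.
\end{equation}

\subsection{The likelihood of the returns}

Let $h$ be a measurable function with $|h(y)|\le C(1+|\log y|)1_{\{y\le C\}}$ for some $C$. We keep $\sigma_0$ and $\nu$ and replace $\pi$ by
\[
\pi_N^h(da)=\exp\big(h(Ta)/\sqrt k\big)\,\pi(da).
\]
Let $\Prob_N^h$ be the resulting law of $Y$. Let $\Lambda_N$ be the oracle's likelihood ratio, that is, the likelihood ratio of $\pi_N^h$ against $\pi$ based on all shocks born in $(0,N]$.

\begin{theorem}[The returns lose no information]\label{th:lan}
Fix a model with finite $\nu$, and let $T\to\infty$ and $k\to\infty$. Then, under this model,
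\[
\E\bigg|\frac{d\Prob_N^h}{d\Prob_N^0}(Y)-\Lambda_N\bigg|\longrightarrow0 .
\]
Moreover $\log\Lambda_N=X_N-s_h^2/2+o(1)$, where $X_N=k^{-1/2}(S_T(h)-\E S_T(h))$ converges in law to $N(0,s_h^2)$ and
\[
s_h^2=c_\pi\,\nu((0,\infty))\int_0^\infty h(y)^2y^{\alpha-1}\,dy .
\]
\end{theorem}

\begin{proof}
The likelihood ratio of two finite Poisson measures is
\[
\Lambda_N=\exp\Big(k^{-1/2}S_T(h)-N\nu((0,\infty))\int\big(e^{h(Ta)/\sqrt k}-1\big)\,\pi(da)\Big).
\]
For each $\varepsilon>0$ and large $N$ we have $e^{|h(y)|/\sqrt k}\le Cy^{-\varepsilon}$ on the support of $h$. So the expansion follows from \eqref{hall} and dominated convergence. The compensated Poisson integral $X_N$ has variance tending to $s_h^2$, and the third absolute moment of its integrand is $O(k^{-1/2})$. This gives the normal limit. Thus the $\Lambda_N$ are non-negative, have mean one and converge in law to a variable with mean one. They are therefore uniformly integrable.

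Continuous functions with compact support are dense for $\|\cdot\|$, and $\|h\|<\infty$ since $\nu$ is finite. By Lemma \ref{le:dense} there are contrasts of length at least $4M$ with $\|F_P-h\|$ arbitrarily small. By Proposition \ref{pr:main}, the quantity $k^{-1/2}(\hat S_T(P)-\E S_T(F_P))$, which is a function of $Y$, differs from $X_N$ by $o_P(1)$ plus a term of $L^2$ norm at most $C\|F_P-h\|$. A diagonal argument gives non-negative functions $\Lambda_N'$ of $Y$ with $\Lambda_N-\Lambda_N'\to0$ in probability. For every $B>0$,
\[
\E|\Lambda_N-\E(\Lambda_N\mid Y)|\le2\,\E(\Lambda_N-B)_++2\,\E|\Lambda_N\wedge B-\Lambda_N'\wedge B| .
\]
By uniform integrability the left side tends to zero.

Now $\E(\Lambda_N\mid Y)$ is the likelihood ratio of the returns when $\pi$ is changed only for shocks born after $0$. By Lemma \ref{le:past}, that law differs from $\Prob^h_N$ in total variation by at most
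\[
C\int_0^{C/T}a^{\alpha-2}\log(1/a)\,(Ta)^{-\varepsilon}\,da=O(T^{1-\alpha}\log T),
\]
where we took $\varepsilon<\alpha-1$. This completes the proof.
\end{proof}

\begin{remark}\label{re:eff}
a) Given $Y$, draw shocks on $(0,N]$ from their conditional law under $h=0$. By the theorem, under each alternative $h$ the result is within $o(1)$ in total variation of the oracle's data. In this sense the returns can replace the L\'evy basis.

b) Take $h(y)=(t_0+t_1\log y)1_{\{y<1\}}$. Then $\pi_N^h$ has memory parameter $\alpha+t_1/\sqrt k$. The information for $t_1$ with $t_0$ unknown is $c_\pi\nu((0,\infty))/\alpha^3$. By the convolution theorem \citep[Chapter 8]{vdV}, no estimator of $\alpha$ which is regular along these alternatives has asymptotic variance below $\alpha^2/K_N$, where $K_N=N\nu((0,\infty))\,\pi((0,1/T))$. We now attain this bound without knowing $\sigma_0$, $\nu$ or $\pi$.
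\end{remark}

\subsection{An efficient estimator and a test for long memory}

Fix $x_0\ge0$, and put $f(y)=\log_+(1/y)$ and $\chi(x)=1_{\{x>x_0\}}$. The oracle's Hill estimator, based on the shocks with $a<1/T$ and $x>x_0$, is
\[
\hat\alpha^{\rm Hill}_N=\frac{S_T(1_{\{y<1\}}\chi)}{S_T(f\chi)} .
\]
The expected number of these shocks is $K_N=N\nu((x_0,\infty))\,\pi((0,1/T))$. For finite $\nu$ one takes $x_0=0$.

\begin{theorem}[The Hill estimator from returns]\label{th:hill}
Let $x_0\ge0$ and $T=T_N\to\infty$ be given. There are contrasts $P^{(N)}$ and integers $T'>T$, not depending on the model, such that
\[
\hat\alpha_N=\frac{\log\hat S_T(P^{(N)})-\log\hat S_{T'}(P^{(N)})}{\log(T'/T)}
\]
has the following properties in every model with $0<\nu((x_0,\infty))<\infty$ and $k\ge\log N$ for large $N$. It is consistent, and
\[
\hat\alpha_N-\hat\alpha_N^{\rm Hill}=o_P\big(k^{-1/2}+T^{-\beta}\big).
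\]
If in addition $kT^{-2\beta}\to0$, then in law
\[
\sqrt{K_N}\,(\hat\alpha_N-\alpha)\to N(0,\alpha^2),\qquad\big(\hat S_T(P^{(N)})/\hat\alpha_N\big)^{1/2}(\hat\alpha_N-\alpha)\to N(0,1).
\]
\end{theorem}

\begin{proof}
Choose continuous functions $0\le\chi_i\uparrow\chi$ with compact support in $(x_0,\infty)$. The $\nu$-mass of the support of $\chi_i$ is bounded over $\cP_i$. Cut $f\chi_i$ off near $y=0$ and near $\tau=0,1$, and apply Lemma \ref{le:dense}. This gives a contrast $P^i$ of length $4i$ such that $F_i=F_{P^i}$ satisfies $\|F_i-f\chi_i\|\le i^{-2}$ for all models in $\cP_i$.

Put $T'=T+\lceil T/i\rceil$ and $r=T'/T$. For fixed $i$ and large $N$, Proposition \ref{pr:main} applies to $P^i$ with $\varepsilon=i^{-2}$, at both $T$ and $T'$, for all models in $\cP_i$ with $k\ge\log N$. Let $i=i_N\to\infty$ so slowly that this remains true and that $i\le\min\{(\log N)^{1/4},\log T\}$ for large $N$. Set $P^{(N)}=P^{i_N}$. None of these choices depends on the model.

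Now fix a model as in the theorem. It lies in $\cP_{i}$ for large $N$, and $i\epsilon_N\to0$. By \eqref{oracle},
\begin{align*}
k^{-1}\hat S_T(P^i)&=c_\pi\ip{F_i}+D_T(f\chi_i)+O_P(\epsilon_N/i^2),\\
r^\alpha k^{-1}\hat S_{T'}(P^i)&=c_\pi\ip{F_i}+D_{T'}(f\chi_i)+O_P(\epsilon_N/i^2).
\end{align*}
Here $\ip{F_i}\to\ip{f\chi}=\nu((x_0,\infty))/\alpha^2>0$, and $D_{T'}(f\chi_i)=D_T(r^\alpha f(r\,\cdot)\chi_i)$. We take logarithms, subtract, and use $\log r\ge1/(2i)$. This gives
\[
\hat\alpha_N-\alpha=\frac{D_T(f_r\chi_i)}{c_\pi\ip{F_i}}+O_P\Big(\frac{\epsilon_N}i+i\epsilon_N^2\Big),\qquad f_r(y)=\frac{f(y)-r^\alpha f(ry)}{\log r} .
\]
Let $f_*=1_{\{y<1\}}-\alpha f$. Since $r\to1$, dominated convergence shows $\|f_r\chi_i-f_*\chi\|\to0$. So \eqref{oracle} yields
\begin{equation}\label{infl}
\hat\alpha_N-\alpha=\frac{D_T(f_*\chi)}{c_\pi\ip{f\chi}}+o_P(\epsilon_N).
\end{equation}
On the other hand $\hat\alpha_N^{\rm Hill}-\alpha=S_T(f_*\chi)/S_T(f\chi)$ and $\ip{f_*\chi}=0$. Hence the Hill estimator satisfies \eqref{infl} too, which proves the first two claims.

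Finally $K_N\sim c_\pi k\,\nu((x_0,\infty))/\alpha$. If $kT^{-2\beta}\to0$, the Poisson integral $S_T(f_*\chi)$ has mean $o(\sqrt k)$ and variance asymptotic to $K_N$. It is asymptotically normal by the same third moment bound as before. Since $c_\pi k\ip{f\chi}\sim K_N/\alpha$ and $\alpha\hat S_T(P^{(N)})/K_N\to1$ in probability, both limits follow.
\end{proof}

\begin{remark}[Testing for long memory]
Choose $T$ with $TN^{-1/(2+2\beta)}\to\infty$ and $T\le(N/\log N)^{1/2}$. Decide for long memory when $(\hat S_T(P^{(N)})/2)^{1/2}(\hat\alpha_N-2)$ falls below a lower quantile of $N(0,1)$. By Theorem \ref{th:hill}, the rejection probability tends to the nominal level for $\alpha=2$ and to one for every $\alpha<2$. It tends to zero for every $\alpha>2$ with $NT^{-\alpha}\ge\log N$.
\end{remark}

\section{Optimal rates under infinite jump activity}

If $\nu$ is infinite, the variance in Theorem \ref{th:hill} can be reduced by any factor by lowering $x_0$. So a faster rate should be possible. Fix $1<\alpha_1<\alpha_2$, $\beta>0$ and $\kappa\in(0,1)$. Let $\cQ$ be the class of models in $\cP_M$ with this $\beta$, with $\alpha\in[\alpha_1,\alpha_2]$, and with
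\begin{equation}\label{act}
M^{-1}\le x^\kappa\,\nu((x,\infty))\le M\qquad\text{for }0<x\le M^{-1}.
\end{equation}
Constants and stochastic orders in Sections 4.1 and 4.2 are uniform over $\cQ$. From \eqref{act} and the finite mean of $\nu$ we get
\begin{equation}\label{bg}
\int(1\wedge\theta x)\,\nu(dx)\le C\theta^\kappa\qquad\text{for all }\theta>0 .
\end{equation}

Heuristically, a shock with lifetime $T$ stands out from the Gaussian noise when its size exceeds $T^{-1/2}$. There are about $NT^{-\alpha+\kappa/2}$ such shocks. To see them we need weights of mass close to $T^{1/2}$. Under long memory a single product $\Psi(w)$ of that mass is too variable, because of large shocks with intermediate lifetimes. We therefore alternate multiplication and averaging.

\subsection{Mixtures of cosine products}

\begin{lemma}\label{le:int}
Let $w,w'$ be weights and $|w'|\le\theta$.
\begin{itemize}
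\item[a)] If $w$ is supported in $(-\infty,0]$ and $w'$ in $(t,\infty)$ with $t\in\N$, then $I(w,w')\le C\theta^\kappa t^{1-\alpha}$.
\item[b)] Let $w,w'$ be supported in $(0,\ell]$. For integers $t\ge2\ell$ put $I_t=I(w,w'_{\cdot-t})$. Then
\begin{equation}\label{first}
I_t=I_t^0+O(\theta^\kappa t^{-\alpha}\ell),
\end{equation}
where $I^0_t\in[0,C\theta^\kappa t^{1-\alpha}]$ depends on $w,w'$ only through their masses. For every $q\in\N$,
\begin{equation}\label{expand}
I_t=t^{1-\alpha}\sum_{i=0}^qK_i\,(\ell/t)^i+O\Big(\theta^\kappa t^{1-\alpha}\big((\ell/t)^{q+1}+t^{-\beta}\big)\Big),
\end{equation}
where the $K_i=K_i(w,w')=O(\theta^\kappa)$ do not depend on $t$, and
\[
K_0=c_\pi\iiint_{(0,\infty)^3}\big(1-e^{-|w|xe^{-u}}\big)\big(1-e^{-|w'|xe^{-u-y}}\big)\,y^{\alpha-2}\,du\,dy\,\nu(dx).
\]
\end{itemize}
\end{lemma}

\begin{proof}
a) Only shocks with $s<0$ contribute, and for them $\ip{w',\phi}\le\theta xe^{-a(t-s)}$. Apply \eqref{bg}, integrate over $s$ and use \eqref{pi}.

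b) Only shocks with $s<\ell$ contribute. Put $u=a\max(-s,0)$, $y=at$ and $\omega=a\ell=y\ell/t\le y/2$. Then $\ip{w,\phi}=xe^{-u}\psi_1(\omega)$ and $\ip{w'_{\cdot-t},\phi}=xe^{-u-y}\psi_2(\omega)$, where
\[
\psi_1(\omega)=\int_{s_+}^\ell w_{\lceil r\rceil}e^{-\omega(r-s_+)/\ell}\,dr,\qquad\psi_2(\omega)=\int_0^\ell w'_{\lceil r\rceil}e^{-\omega(r-s_+)/\ell}\,dr .
\]
All derivatives of $\psi_i$ are bounded in modulus by $\psi_i$, and $\psi_2\le\theta e^{y/2}$ on $[0,y/2]$. Hold $u,y,x,s_+$ fixed. Then on $[0,y/2]$ the integrand of $I_t$ and each of its derivatives in $\omega$ is bounded by a constant times $1\wedge\theta xe^{-u-y/2}$. By \eqref{bg}, the $\nu$-integral of this bound is at most $C\theta^\kappa e^{-\kappa(u+y/2)}$.

On $s\le0$ we have $ds=du/a$, $\psi_1(0)=|w|$ and $\psi_2(0)=|w'|$. Let $I_t^0$ be the integral over $s\le0$ with $\omega$ replaced by $0$. This replacement and the omitted range $0<s<\ell$ each cost at most $C\theta^\kappa\ell\int e^{-\kappa at/2}\pi(da)$. This proves \eqref{first}.

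For \eqref{expand}, replace $\pi(da)$ by $c_\pi a^{\alpha-1}da$. By \eqref{hall} this costs $O(\theta^\kappa t^{1-\alpha-\beta})$. The measure $a^{\alpha-1}\,da\,ds$ equals $t^{1-\alpha}y^{\alpha-2}\,dy\,du$ on $s\le0$, and it equals $t^{1-\alpha}(\ell/t)\,y^{\alpha-1}\,dy\,d(s/\ell)$ on $0<s<\ell$. Now expand the integrand in $\omega=y\ell/t$ to order $q$ and integrate.
\end{proof}

A \emph{mixture} is a finite convex combination of products $\Psi(w)$. By \eqref{signs}, products of mixtures are mixtures. If two mixtures $X,X'$ use disjoint sets of times, then \eqref{inter} gives
\begin{equation}\label{tilt}
\E XX'=\E X\cdot\E X'\cdot\tilde\E\,e^{I(w,w')}.
\end{equation}
Here $\tilde\E$ averages over independent $w$ and $w'$, each drawn with probability proportional to its coefficient times its value of $L$. Shifting $X'$ in time does not change these probabilities.

Let $X_1,\dots,X_l$ be mixtures of weights of mass at most $4\theta$, on intervals separated by gaps of length at least $\ell$. Induction with \eqref{tilt} and Lemma \ref{le:int} a) shows
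\begin{equation}\label{fact}
1\le\frac{\E(X_1\cdots X_l)}{\E X_1\cdots\E X_l}\le\exp\big(Cl\,\theta^\kappa\ell^{1-\alpha}\big).
\end{equation}

Fix integers $r\ge2$ and $g\ge2r$, and let $\theta_0>0$. Put
\[
\ell_j=(2rg)^j,\qquad\theta_j=\theta_0r^j=\theta_0\ell_j^{\gamma},\qquad\gamma=\frac{\log r}{\log(2rg)} .
\]
The possible values of $\gamma$ are dense in $(0,1/2)$. Start with $Z_0=\cos(\sqrt{2\theta_0}\,Y_1)$. To form $Z_{j+1}$, take the $rg$ time shifts of $Z_j$ by $0,2\ell_j,4\ell_j,\dots$. Average them in $r$ consecutive groups of size $g$, and multiply the $r$ averages. Thus $Z_j$ is a mixture of weights which are supported in $(0,\ell_j]$ and have mass exactly $\theta_j$.

\begin{lemma}\label{le:tree}
If $\kappa\gamma\le\alpha_1-1$ and $\theta_0$ is small enough, then $d_j:=\var(Z_j)/(\E Z_j)^2\le C\theta_0^\kappa$ for all $j$.
\end{lemma}

\begin{proof}
We have $d_0\le C\theta_0$ by \eqref{laplace}, and $\theta_j^\kappa\ell_j^{1-\alpha}\le\theta_0^\kappa$ by assumption. Expand $Z_{j+1}$ and $Z_{j+1}^2$ into products of shifts of $Z_j$ and $Z_j^2$. By \eqref{fact} we can compare each expectation with its value for independent shifts. This gives
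\[
\E Z_{j+1}\ge(\E Z_j)^r,\qquad\E Z_{j+1}^2\le e^{C_1\theta_0^\kappa}(\E Z_j)^{2r}(1+d_j/g)^r .
\]
Hence $d_{j+1}\le\exp(C_1\theta_0^\kappa+d_j/2)-1$. For $C\ge4C_1$ and small $\theta_0$, the bound $d_j\le C\theta_0^\kappa$ therefore passes from $j$ to $j+1$.
\end{proof}

\subsection{The upper bound}

\begin{theorem}\label{th:upper}
Let
\[
\rho=\frac{\beta}{2\beta+\alpha_2-\min(\kappa/2,\ \alpha_1-1)} .
\]
For every $\varepsilon>0$ there is an estimator $\hat\alpha_N=\hat\alpha_N(Y)$ with
\[
\sup_{\cQ}\Prob\big(|\hat\alpha_N-\alpha|>N^{-\rho+\varepsilon}\big)\longrightarrow0 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the moments.} Put $\gamma_*=\min\{1/2,(\alpha_1-1)/\kappa\}$ and $T=\lfloor N^{\rho/\beta}\rfloor$. Let $\eta>0$ be small. Constants may depend on $\eta$. Choose $r,g$ with $\gamma_*-\eta\le\gamma\le\gamma_*$, and take $\theta_0=T^{-\eta}$. Let $Z,\ell,\theta,d$ be the values of $Z_j,\ell_j,\theta_j,d_j$ at the last level with $\ell_j\le T^{1-\eta}$. In this proof we set $p=\theta^\kappa T^{1-\alpha}$ and $p'=\theta^\kappa\ell^{1-\alpha}$. Then
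\begin{equation}\label{sizes}
\theta\ge T^{\gamma_*-3\eta}/C\to\infty,\quad p\le p'\le T^{-\kappa\eta},\quad p'\le CT^{M\eta}p,\quad d\le CT^{-\kappa\eta}.
\end{equation}
Fix an even $J\ge\alpha_2/(\kappa\eta)$ and an integer $q\ge\beta/(\kappa\eta)$, and put $\bar q=1+q(q+1)$. Write $Z(s)$ for $Z$ shifted by $s$, and define
\[
\Xi(s,t)=(\E Z)^{-J}\prod_{i=0}^{J-1}\big(Z(s+2i\ell)-Z(s+t+2i\ell)\big),\qquad\hat D_j=\frac1n\sum_{b=0}^{n-1}\Xi(bT,2^jT)
\]
for $0\le j\le\bar q$, where now $n=\lfloor N/T\rfloor-2^{\bar q+1}$. The unknown factor $(\E Z)^{-J}$ will cancel from the estimator.

\emph{Step 2: expectations.} For $A\subset\{0,\dots,J-1\}$ let $X_A=\prod_{i\in A}Z(2i\ell)$. This is a mixture of weights of mass $|A|\theta$. By \eqref{fact}, $\E X_A=(\E Z)^{|A|}(1+O(p'))$. By \eqref{tilt},
\[
\E\,\Xi(0,t)=\sum_A(-1)^{|A|}\frac{\E X_A\,\E X_{A^c}}{(\E Z)^J}\ \tilde\E_A\,e^{I_t},
\]
where the averages $\tilde\E_A$ do not depend on $t$. Expand the exponential to order $q$ and insert \eqref{expand}, with $2J\ell$ in place of $\ell$. By \eqref{sizes} and the choice of $q$,
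\begin{equation}\label{series}
\E\hat D_j=A_0+\sum_{l=1}^q\sum_{i=0}^qA_{li}\,2^{j(l(1-\alpha)-i)}+O(pT^{-\beta}).
\end{equation}
The coefficients do not depend on $j$, and $|A_{li}|\le Cp^lT^{-\eta i}$.

To find the size of $A_{10}$, put $z_1=\exp(-\theta xe^{-u})$ and $z_2=\exp(-\theta xe^{-u-y})$. Since $z_1\le z_2\le1$ and $J$ is even,
\begin{align*}
\sum_A(-1)^{|A|}\big(1-z_1^{|A|}\big)\big(1-z_2^{J-|A|}\big)&=(z_2-z_1)^J-(1-z_1)^J-(1-z_2)^J\\
&\le-(1-z_2)^J .
\end{align*}
Integrate this as in the formula for $K_0$, and keep only $u,y\in(0,1)$ and $x>1/\theta$. The lower bound in \eqref{act} gives $A_{10}\le-p/C+O(pp')$. So $|A_{10}|$ is of exact order $p$.

\emph{Step 3: variances.} Let $\Xi_b=\sum_j\omega_j\Xi(bT,2^jT)$ with bounded deterministic coefficients $\omega_j$. If the $2J$ shifts of $Z$ in $\Xi(0,t)$ were independent, its second moment would be $(2d)^J$. By \eqref{fact} the true value differs from this by $O(p')$. The choice of $J$ gives $d^J\le Cp$, so $\E\Xi_b^2\le Cp'$.

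The variable $(\E Z)^J\Xi_0$ is a linear combination, with bounded coefficients, of boundedly many mixtures. Each of them has mean at most $C(\E Z)^J$, and all their weights have mass exactly $J\theta$ and are supported in $(0,2^{\bar q+1}T]$. For $b\ge2^{\bar q+2}$ we can thus apply \eqref{tilt} and \eqref{first}, with the same number $I^0_{bT}\in[0,Cp]$ in every term. We get
\[
\E\,\Xi_0\Xi_b=e^{I^0_{bT}}(\E\Xi_0)^2+O(p\,b^{-\alpha}).
\]
Since $\alpha>1$, it follows that
\begin{equation}\label{variance}
\var\Big(\sum_j\omega_j\hat D_j\Big)\le\frac{Cp'}n+Cp\Big(\sum_j\omega_j\E\hat D_j\Big)^2 .
\end{equation}
By \eqref{sizes} and the choice of $T$ we have $np\ge T^{2\beta-3\eta}/C$. Hence $(p'/n)^{1/2}\le Cp\,\epsilon$ with $\epsilon=T^{-\beta+(M+3)\eta}$.

\emph{Step 4: the estimator.} By \eqref{series} and \eqref{variance} there is $\eta'>0$ such that
\begin{equation}\label{diffs}
\hat D_{j+1}-\hat D_j=A_{10}\Big(2^{(j+1)(1-\alpha)}-2^{j(1-\alpha)}+O_P(T^{-\eta'})\Big).
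\end{equation}
So the pilot estimator
\[
\tilde\alpha=1-\log_2\frac{\hat D_2-\hat D_1}{\hat D_1-\hat D_0}
\]
has error $O_P(T^{-\eta'})$. Define coefficients $\omega_j(\alpha')$ by
\[
H_{\alpha'}(X)=(X-1)\prod_{l=1}^q\prod_{i=0}^q\big(X-2^{l(1-\alpha')-i}\big)=\sum_{j=0}^{\bar q}\omega_j(\alpha')X^j ,
\]
and put $\hat G(\alpha')=\sum_j\omega_j(\alpha')\hat D_j$. Let $\hat\alpha_N$ be the smallest minimizer of $|\hat G|$ on the interval $|\alpha'-\tilde\alpha|\le1/\log N$. Neither $\tilde\alpha$ nor $\hat\alpha_N$ depends on $\E Z$.

At $\alpha'=\alpha$ the coefficients annihilate every explicit term of \eqref{series}. Hence $\hat G(\alpha)=O_P(p\,\epsilon)$ by \eqref{variance}. The derivatives of the $\omega_j$ sum to zero, so \eqref{diffs} gives
\[
\hat G'(\alpha')=A_{10}\Big(\frac{\partial H_{\alpha'}}{\partial\alpha'}(2^{1-\alpha})+o_P(1)\Big)
\]
uniformly on the interval. The root $2^{1-\alpha}$ of $H_\alpha$ is simple and is separated from the other roots, uniformly in $\alpha\in[\alpha_1,\alpha_2]$. Therefore, with probability tending to one, the interval contains $\alpha$ and $|\hat G'|\ge p/C$ on it. On this event $|\hat\alpha_N-\alpha|\le2C|\hat G(\alpha)|/p$, which is $O_P(\epsilon)$. Taking $\eta$ small enough proves the theorem.
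\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{th:lower}
Let $\kappa\le2(\alpha_1-1)$, so that $\rho=\beta/(2\beta+\alpha_2-\kappa/2)$, and let $M$ be large enough. Then there is $c>0$ such that
\[
\liminf_{N\to\infty}\ \inf_{\hat\alpha}\ \sup_{\cQ}\ \Prob\big(|\hat\alpha(Y)-\alpha|\ge cN^{-\rho}\big)\ge\frac14 .
\]
\end{theorem}

\begin{proof}
Write $\alpha=\alpha_2$. For a large constant $B$ put $T=\lceil(BN)^{\rho/\beta}\rceil$ and $\varepsilon=T^{-\beta}$. We compare two models with the same L\'evy measure $\nu(dx)=\kappa x^{-1-\kappa}1_{\{x\le1\}}dx$. Model 0 has $\sigma_0=2$ and $\pi_0(da)=a^{\alpha-1}1_{\{a\le1\}}da$. Model 1 has
\[
\pi_1(da)=G(a)\,\pi_0(da),\qquad G(a)=\max\{1,(Ta)^{-\varepsilon}\},
\]
and a value of $\sigma_0$ in $[1,2]$ to be chosen below. For $1/T<a\le1$ we have $1-(Ta)^{-\varepsilon}\le\varepsilon\log(Ta)\le a^\beta/\beta$. So $\pi_1$ satisfies \eqref{hall} with exponent $\alpha-\varepsilon$ and $c_\pi=T^{-\varepsilon}\to1$. Both models belong to $\cQ$ for large $N$. It suffices to show that their laws of $Y$ are within total variation distance $1/2$.

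In the coordinate $m=x^{-\kappa}$, the measure $\nu$ is Lebesgue measure on $[1,\infty)$. Put $m_*=T^{\kappa/2}$, which corresponds to $x=T^{-1/2}$. We change the intensity in two stages.

\emph{Large shocks.} Multiply the intensity of Model 0 by $G(a)$ on $\{m\le m_*\}$. For the shocks born in $(0,N]$, the Kullback-Leibler divergence caused by this change is at most
\[
Nm_*\int(G-1)^2\,d\pi_0\le CN\varepsilon^2T^{\kappa/2-\alpha}\le C/B .
\]
By Lemma \ref{le:past}, making the same change before time $0$ costs at most $C\varepsilon m_*T^{1-\alpha}\log T$ in total variation. This tends to zero because $\kappa/2\le\alpha-1$.

\emph{Small shocks.} Now move each shock with $m>m_*$ to $m_*+(m-m_*)/G(a)$. This multiplies the intensity on $\{m>m_*\}$ by $G(a)$, and so it produces the shocks of Model 1. The new size $x'$ satisfies $x\le x'\le G^{1/\kappa}x$. The resulting increase of $V_t$ is stationary in $t$. Its mean $\bar v$ is at most $C\int(G^{1/\kappa}-1)a^{-1}d\pi_0$, which tends to zero. Its variance is at most
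\[
\int_0^{T^{-1/2}}x^2\,\nu(dx)\int\frac{(G^{1/\kappa}-1)^2}{2a}\,\pi_0(da)\le C\varepsilon^2T^{\kappa/2-\alpha}.
\]
We take $\sigma_0=2-\bar v$ in Model 1, which cancels the mean. For $v,v'\ge1$ the Kullback-Leibler divergence between $N(0,v')$ and $N(0,v)$ is at most $(v-v')^2$. By convexity, the divergence between the laws of $Y$ before and after this stage is at most $CN\varepsilon^2T^{\kappa/2-\alpha}\le C/B$.

By Pinsker's inequality, the total distance is at most $CB^{-1/2}+o(1)$. This is below $1/2$ for large $B$.
\end{proof}

\section{Illustrative examples}

\paragraph{Compound Poisson drivers.} The simulations of \citet{STW} use a finite $\nu$, $\sigma_0=0$, and a Gamma distribution $\pi$ with $\alpha=1.95$ or $\alpha=4$. Here $\beta=1$, and Theorems \ref{th:lan} and \ref{th:hill} apply to both cases. For $T=\lfloor N^b\rfloor$ with $1/(\alpha+2)<b<1/\alpha$, the estimator $\hat\alpha_N$ is asymptotically normal with the oracle's variance. It remains so if the Gamma density is multiplied by any bounded Lipschitz function which is positive. Such a change in general invalidates the parametric moment conditions.

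\paragraph{Inverse Gaussian drivers.} Here $\kappa=1/2$. Theorems \ref{th:upper} and \ref{th:lower} determine the minimax exponent for the corresponding class as soon as $\alpha_1\ge5/4$. With $\beta=1$ and $\alpha_2=2$ it equals $4/15$, whereas Theorem \ref{th:hill} gives $1/4$ for a compound Poisson driver at $\alpha=2$. For $\alpha_1\ge3/2$ the two theorems cover every $\kappa\in(0,1)$.

\section{Conclusion}

The memory parameter of the supOU SV model can be estimated and tested from low-frequency returns without a parametric form for $\pi$ or $\nu$. With finite jump activity, superposition, discrete sampling and the Brownian noise together cost nothing asymptotically, not even a constant in the variance. With infinite activity the Brownian noise does matter. It hides the shocks which are smaller than the square root of their rate, and this produces the term $\kappa/2$ in the optimal exponent.

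Some questions remain open. For $\kappa>2(\alpha-1)$, Theorem \ref{th:upper} gives exponents arbitrarily close to $\beta/(2\beta+1)$ on short intervals $[\alpha_1,\alpha_2]$, but we have not proved a matching lower bound. We have not treated leverage or a data-driven choice of $T$. Finally, all results are asymptotic. The contrasts were chosen for the proofs, and their finite sample behaviour has not been studied.

\begin{thebibliography}{99}
\small
\bibitem[Barndorff-Nielsen(2001)]{BN} O.~E. Barndorff-Nielsen. Superposition of Ornstein-Uhlenbeck type processes. \emph{Theory Probab. Appl.}, 45:175--194, 2001.

\bibitem[Barndorff-Nielsen and Stelzer(2013)]{BNS} O.~E. Barndorff-Nielsen and R.~Stelzer. The multivariate supOU stochastic volatility model. \emph{Math. Finance}, 23:275--296, 2013.

\bibitem[Curato and Stelzer(2019)]{CS} I.~V. Curato and R.~Stelzer. Weak dependence and GMM estimation of supOU and mixed moving average processes. \emph{Electron. J. Stat.}, 13:310--360, 2019.

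\bibitem[Derrida and Griffiths(1989)]{DG} B.~Derrida and R.~B. Griffiths. Directed polymers on disordered hierarchical lattices. \emph{Europhys. Lett.}, 8:111--116, 1989.

\bibitem[Drees(2001)]{Drees} H.~Drees. Minimax risk bounds in extreme value theory. \emph{Ann. Statist.}, 29:266--294, 2001.

\bibitem[Fa\"y et~al.(2007)]{FRS} G.~Fa\"y, F.~Roueff and P.~Soulier. Estimation of the memory parameter of the infinite-source Poisson process. \emph{Bernoulli}, 13:473--491, 2007.

\bibitem[Grahovac et~al.(2019)]{GLT} D.~Grahovac, N.~N. Leonenko and M.~S. Taqqu. Limit theorems, scaling of moments and intermittency for integrated finite variance supOU processes. \emph{Stochastic Process. Appl.}, 129:5113--5150, 2019.

\bibitem[Hall and Welsh(1984)]{HW} P.~Hall and A.~H. Welsh. Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.}, 12:1079--1084, 1984.

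\bibitem[Hill(1975)]{Hill} B.~M. Hill. A simple general approach to inference about the tail of a distribution. \emph{Ann. Statist.}, 3:1163--1174, 1975.

\bibitem[Hurvich et~al.(2005)]{HMS} C.~M. Hurvich, E.~Moulines and P.~Soulier. Estimating long memory in volatility. \emph{Econometrica}, 73:1283--1328, 2005.

\bibitem[Last and Penrose(2018)]{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2018.

\bibitem[Le~Cam and Yang(1988)]{LY} L.~Le~Cam and G.~L. Yang. On the preservation of local asymptotic normality under information loss. \emph{Ann. Statist.}, 16:483--520, 1988.

\bibitem[Neumann and Rei\ss(2009)]{NR} M.~H. Neumann and M.~Rei\ss. Nonparametric estimation for L\'evy processes from low-frequency observations. \emph{Bernoulli}, 15:223--248, 2009.

\bibitem[Stelzer et~al.(2015)]{STW} R.~Stelzer, T.~Tosstorff and M.~Wittlinger. Moment based estimation of supOU processes and a related stochastic volatility model. \emph{Stat. Risk Model.}, 32:1--24, 2015. arXiv:1305.1470.

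\bibitem[Todorov and Tauchen(2012)]{TT} V.~Todorov and G.~Tauchen. The realized Laplace transform of volatility. \emph{Econometrica}, 80:1105--1127, 2012.

\bibitem[van~der Vaart(1998)]{vdV} A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\end{thebibliography}

\end{document}
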